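\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newtheorem{remark}{Remark}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Shrink}{\mathrm{Shrink}}
\newcommand{\lmax}{\lambda_{\max}}

\begin{document}

\title{A Short Convergence Proof for Alternating Direction Algorithms in Compressive Sensing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the theorem of Yang and Zhang
that their primal alternating direction algorithm for basis pursuit
denoising converges whenever $\tau\lmax+\gamma<2$. Here $\tau$ is the
proximal parameter, $\gamma$ is the multiplier steplength, and $\lmax$
is the squared norm of the sensing matrix. The proof has two steps:
(1) a two-line identity shows that an iteration brings any two points
strictly closer, unless it leaves their difference unchanged; and
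(2) compactness turns this property into convergence. The first step
involves no solution, no optimality condition and no auxiliary
constant. The same argument applies to the constrained denoising
problem and to basis pursuit. For the unconstrained problem it also
covers the boundary case $\tau\lmax+\gamma=2$.
\end{abstract}

\section{Introduction}

Compressive sensing recovers a sparse signal from a small number of
linear measurements, most often by minimizing an $\ell_1$-norm. The
sensing matrices are large and dense, so the preferred algorithms use
them only through matrix-vector products. Yang and Zhang \cite{YZ}
derived a family of such algorithms from the alternating direction
method (ADM), and proved a convergence theorem for those based on the
primal problem. That theorem is our subject. Below we recall the
algorithm, review the known proofs, and explain what is simplified.

\subsection{Signal decoding by ADM}

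Let $A\in\C^{m\times n}$, $b\in\C^m$ and $\mu>0$. With a residual
variable $r$, the unconstrained basis pursuit denoising problem
\cite{CDS} reads
\begin{equation}\label{QP}
\min_{x\in\C^n,\;r\in\C^m}
\Big\{\|x\|_1+\frac{1}{2\mu}\|r\|^2:\ Ax+r=b\Big\}.
\end{equation}
Given $\beta,\tau,\gamma>0$, the primal ADM of \cite{YZ} is
\begin{equation}\label{PADM}
\left\{
\begin{array}{l}
r^{k+1}=\frac{\mu\beta}{1+\mu\beta}\big(y^k/\beta-(Ax^k-b)\big),\\[3pt]
x^{k+1}=\Shrink\big(x^k-\tau A^*(Ax^k+r^{k+1}-b-y^k/\beta),\ \tau/\beta\big),\\[3pt]
y^{k+1}=y^k-\gamma\beta(Ax^{k+1}+r^{k+1}-b),
\end{array}
\right.
\end{equation}
where the soft thresholding $\Shrink(z,t)$ is the minimizer over $x$ of
$t\|x\|_1+\frac12\|x-z\|^2$. Let $\lmax$ be the largest eigenvalue of
$A^*A$. Theorem~2.1 of \cite{YZ} asserts that if $\tau\lmax+\gamma<2$,
then $(r^k,x^k,y^k)$ converges for every $\beta>0$ and every starting
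point, and the limit of $(r^k,x^k)$ solves \eqref{QP}.

\subsection{Some existing proofs}

The proof in \cite{YZ} compares the iterates with a primal-dual
solution. It introduces an auxiliary multiplier $\hat y$, rewrites the
optimality conditions of both subproblems in terms of $\hat y$, and adds
the two resulting monotonicity inequalities. Three block matrices then
convert the sum into an estimate for a weighted distance to the
solution. Young's inequality with a tuned weight gives a uniform rate of
decrease, and a study of limit points finishes the proof. (In the
December 2009 version, this last part infers the convergence of $y^k$
from that of a subsequence and from $y^{k+1}-y^k\to0$, which needs a
further argument.)

Deng and Yin \cite{DY} extended this analysis to general convex
objectives and proximal terms, and concluded by passing to the limit in
the optimality conditions. Theirs is the simplest complete proof of the
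theorem that we know. Deng, Lai, Peng and Yin
\cite[Lemmas 2.1 and 2.2]{DLPY} gave a compact version for a Jacobi-type
scheme that includes the case $\mu=0$ of \eqref{PADM}. Both papers keep
the auxiliary multiplier, the weighted Young inequality and the uniform
rate of decrease.

Other parameter ranges have been reached by longer arguments. Fazel,
Pong, Sun and Tseng \cite{FPST} allow $\tau\lmax\le1$ with
$\gamma<(1+\sqrt5)/2$, and He, Ma and Yuan \cite{HMY} allow
$\tau\lmax<4/3$ with $\gamma=1$. Neither range contains that of
\cite{YZ}. For $\mu=0$, scheme \eqref{PADM} is a Chambolle--Pock
iteration with extrapolation parameter $1/\gamma$, and the result of
Banert, Upadhyaya and Giselsson \cite{BUG} gives the range $\gamma<2$,
$(2+\gamma)\tau\lmax<4$. Recently, Tao \cite{Tao} used a passivity
estimate to treat all $\gamma\in(0,2)$ for the exact ADM with a quadratic
first block.

\subsection{Contributions}

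The \emph{main contribution} is a proof of the theorem of Yang and Zhang
from the single identity \eqref{identity}. Two choices make it short.

First, we work with a vector $p^k$ that the algorithm already computes.
It is the remainder left by the $r$-step, and it is also what drives the
$x$-step. In terms of this vector, expanding two squares gives four
visibly nonnegative terms. The auxiliary multiplier, the rewritten
optimality conditions and the block-matrix calculation are not needed.

Second, we compare two arbitrary points, rather than an iterate and a
solution. The identity then shows that the iteration map is
nonexpansive, hence continuous, and its equality case identifies the
limit. No uniform rate of decrease is required. This removes the tuned
Young inequality with its constants, the proof that the steps tend to
zero, and the passage to the limit in the optimality conditions. Since
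the identity discards nothing, it also yields convergence when
$\tau\lmax+\gamma=2$.

Several ingredients are borrowed. The weighted norm is that of
\cite{YZ}, and the last two terms of \eqref{identity} add up to the
quadratic form estimated there. The vector $p^k$ plays the role of the
predicted multiplier of Chen and Teboulle \cite{CT}. Studying ADM
through firmly nonexpansive maps is classical \cite{EB}. The compactness
step, which we write out in full, is the standard one for
paracontracting maps \cite{EKN}. Comparison of two trajectories and
continuity of the iteration map are also used in \cite{Tao}.

\subsection{Notation}

We write $A^*$ for the conjugate transpose of $A$, and regard $\C^n$ as a
real Euclidean space with $\ip{z}{w}=\mathrm{Re}(z^*w)$ and norm
$\|\cdot\|$. Subdifferentials, and the projection $\mathcal P_\Omega$
onto a closed convex set $\Omega$, refer to this inner product. Note
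that $\|A^*e\|^2\le\lmax\|e\|^2$ for all $e\in\C^m$.

\subsection{Organization}

Section~\ref{sc:main} writes the algorithm as a fixed-point iteration
and states the convergence results. Section~\ref{sc:end} comments on the
reach of the argument. Appendix~\ref{sc:proof} contains the proof of the
main theorem.

\section{ADM as a nonexpansive iteration}\label{sc:main}

In this section, we first put the algorithm in a form that does not
depend on the denoising model, and then specialize to the individual
$\ell_1$-problems.

\subsection{General framework}

Let $v^k=y^k/\beta$, and set
\[
R(z)=\frac{\mu\beta}{1+\mu\beta}\,z,\qquad S(z)=\Shrink(z,\tau/\beta).
\]
Then \eqref{PADM} becomes
\begin{equation}\label{scheme}
\left\{
\begin{array}{l}
r^{k+1}=R(v^k-Ax^k+b),\\[2pt]
p^k=v^k-Ax^k+b-r^{k+1},\\[2pt]
x^{k+1}=S(x^k+\tau A^*p^k),\\[2pt]
v^{k+1}=v^k-\gamma(Ax^{k+1}+r^{k+1}-b).
\end{array}
\right.
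\end{equation}
We abbreviate this to $u^{k+1}=Tu^k$, where $u^k=(x^k,v^k)$, and measure
pairs $u=(x,v)$ by
\[
\|u\|_G^2=\frac1\tau\|x\|^2+\frac1\gamma\|v\|^2 .
\]
Both $F=R$ and $F=S$ are \emph{firmly nonexpansive}, that is,
\begin{equation}\label{firm}
\big\langle F(z)-F(z'),\ (z-F(z))-(z'-F(z'))\big\rangle\ge0
\quad\mbox{for all } z,z'.
\end{equation}
For $R$ this is clear, since its factor lies in $[0,1]$. For $S$ it is
the monotonicity of the subdifferential, since by the definition of
shrinkage
\begin{equation}\label{prox}
x=S(z)\quad\Longleftrightarrow\quad
z-x\in\frac{\tau}{\beta}\,\partial\|x\|_1 .
\end{equation}

\subsection{Applying the framework to primal problems}

The following statement is Theorem~2.1 of \cite{YZ}, with the strict
inequality relaxed.

\begin{theorem}\label{thm:QP}
Suppose that $\mu,\beta,\tau,\gamma>0$ and $\tau\lmax+\gamma\le2$. Then,
whatever the choice of $(x^0,y^0)$, the iterates $(r^k,x^k,y^k)$ of
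\eqref{PADM} have a limit $(r^\star,x^\star,y^\star)$, and
$(r^\star,x^\star)$ solves \eqref{QP}.
\end{theorem}
\begin{proof}
See Appendix~\ref{sc:proof}.
\end{proof}

Next, consider the constrained denoising problem
\begin{equation}\label{BPd}
\min_{x\in\C^n,\;r\in\C^m}\{\|x\|_1:\ Ax+r=b,\ \|r\|\le\delta\},
\end{equation}
which is basis pursuit when $\delta=0$. The algorithm of \cite{YZ} for
\eqref{BPd} is \eqref{scheme} with $R=\mathcal P_{B_\delta}$, where
$B_\delta=\{r:\|r\|\le\delta\}$. Its convergence is stated in
\cite[Theorem~2.2 and Remark~1]{YZ} with the proof omitted. We make the
feasibility assumption explicit; it holds whenever $A$ has full row
rank.

\begin{theorem}\label{thm:BPd}
Suppose that $\delta\ge0$, and that some $x$ satisfies $Ax=b$ or
$\|Ax-b\|<\delta$. If $\beta,\tau,\gamma>0$ and $\tau\lmax+\gamma<2$,
then the iterates of \eqref{scheme} with $R=\mathcal P_{B_\delta}$
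converge from every starting point, and the limit of $(r^k,x^k)$ solves
\eqref{BPd}.
\end{theorem}
\begin{proof}
Projections satisfy \eqref{firm}, so in Appendix~\ref{sc:proof} only the
interpretation of the fixed-point equations \eqref{fixed} changes. With
$y=\beta v$, they now say that $r=b-Ax$ lies in $B_\delta$, that $y$ is
normal to $B_\delta$ at $r$, and that $A^*y\in\partial\|x\|_1$. These are
the Karush--Kuhn--Tucker conditions of \eqref{BPd}, so they imply
optimality.

It remains to see that they can be satisfied. Problem \eqref{BPd} has a
minimizer by coercivity. A minimizer of a convex program with
finite-valued functions has multipliers if some feasible point satisfies
all non-affine constraints strictly \cite[Theorems 28.2 and 28.3]{Rock}.
Our assumption provides such a point when $\delta>0$. When $\delta=0$,
the constraints $Ax+r=b$ and $r=0$ are affine and consistent.
\end{proof}

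\begin{remark}\rm
If $\tau\lmax+\gamma<2$, the identity also gives a rate. Summing
\eqref{identity} over $k$, with $u=u^k$ and $u'$ a fixed point, shows
that the corresponding vectors $e$ and $d-\tau A^*e$ are square summable.
Hence so are the steps $u^{k+1}-u^k=(d,-\gamma e)$. Their $G$-norms do
not increase, because $T$ is nonexpansive. A nonincreasing summable
sequence is $o(1/k)$ (see \cite[Lemma~1.2]{DLPY}), so
$\|u^{k+1}-u^k\|_G^2=o(1/k)$.
\end{remark}

\section{Concluding remarks}\label{sc:end}

We derived the convergence of the primal algorithms of Yang and Zhang
from one identity. When $\tau\lmax+\gamma<2$, the argument uses only
\eqref{firm} and the existence of a fixed point. It therefore applies to
any two proximal maps $R$ and $S$ for which a fixed point exists, such as
those of weighted or nonnegative $\ell_1$-models.

In this generality, $T$ need not be nonexpansive in $\|\cdot\|_G$ once
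$\tau\lmax+\gamma>2$. Take $m=n=1$, $A=1$, $R=0$, $S$ the identity, and
$u-u'=(1-\tau,\,2-\tau)$. Then the right-hand side of \eqref{identity}
equals $2-\gamma-\tau$. The larger ranges in \cite{FPST,HMY,BUG} thus
call for a different measure of progress.

\appendix
\section{Proof of Theorem~\ref{thm:QP}}\label{sc:proof}

\begin{proof}
Until the last paragraph, assume that $\tau\lmax+\gamma<2$.

Perform one step of \eqref{scheme} from each of two arbitrary points $u$
and $u'$. Let $x,v,r,p,x_+,v_+$ be the differences between the two values
of $x^k,v^k,r^{k+1},p^k,x^{k+1},v^{k+1}$, and put $d=x_+-x$ and
$e=Ax_++r$. The fourth and second lines of \eqref{scheme} give
$v_+=v-\gamma e$ and $v=p+e-Ad$. By the latter,
\[
\ip{e}{v}=\ip{r}{p}+\ip{x_+}{A^*p}+\|e\|^2-\ip{A^*e}{d}.
\]
Expanding $\|x\|^2=\|x_+-d\|^2$ and $\|v_+\|^2=\|v-\gamma e\|^2$, we get
\begin{align}
&\|u-u'\|_G^2-\|Tu-Tu'\|_G^2
=\frac1\tau\|d\|^2-\frac2\tau\ip{x_+}{d}+2\ip{e}{v}-\gamma\|e\|^2
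\nonumber\\
&\quad=2\ip{r}{p}+\frac2\tau\ip{x_+}{\tau A^*p-d}
+\frac1\tau\|d-\tau A^*e\|^2
+\Big((2-\gamma)\|e\|^2-\tau\|A^*e\|^2\Big).
\label{identity}
\end{align}
The first two terms are nonnegative by \eqref{firm}, because the
arguments of $R$ differ by $r+p$ and those of $S$ by
$x_++(\tau A^*p-d)$. The last term is at least
$(2-\gamma-\tau\lmax)\|e\|^2$. So the sum is nonnegative, and if it
vanishes, then $e=0$ and $d=\tau A^*e=0$. In other words,
\begin{equation}\label{strict}
\|Tu-Tu'\|_G\le\|u-u'\|_G,\quad
\mbox{with equality only if } Tu-Tu'=u-u'.
\end{equation}

By \eqref{scheme}, a point $(\tilde x,\tilde v)$ is fixed by $T$ exactly
when, with $\tilde r=b-A\tilde x$,
\begin{equation}\label{fixed}
\tilde r=R(\tilde r+\tilde v)\quad\mbox{and}\quad
\tilde x=S(\tilde x+\tau A^*\tilde v).
\end{equation}
The first equation says that $\beta\tilde v=\tilde r/\mu$. By
\eqref{prox}, the second then says that
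$A^*(b-A\tilde x)/\mu\in\partial\|\tilde x\|_1$, that is, $\tilde x$
minimizes $\|x\|_1+\frac1{2\mu}\|Ax-b\|^2$. This function is continuous
and coercive. Hence $T$ has a fixed point $\tilde u$, and every fixed
point gives a solution of \eqref{QP}.

By \eqref{strict}, $T$ is continuous and $\|u^k-\tilde u\|_G$ decreases
to some $\ell\ge0$. So a subsequence $u^{k_j}$ converges to some
$u^\star=(x^\star,v^\star)$, and $u^{k_j+1}\to Tu^\star$. Both $u^\star$
and $Tu^\star$ are at distance $\ell$ from $\tilde u=T\tilde u$, and the
equality case of \eqref{strict} gives $Tu^\star=u^\star$. Therefore
$\|u^k-u^\star\|_G$ is nonincreasing as well. It tends to zero along a
subsequence, so $u^k\to u^\star$. Consequently $y^k\to\beta v^\star$ and
$r^{k+1}\to R(v^\star-Ax^\star+b)=b-Ax^\star$. This proves the theorem as
stated in \cite{YZ}.

Finally, let $\tau\lmax+\gamma=2$. The four terms of \eqref{identity} are
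still nonnegative, so only the equality case of \eqref{strict} needs
checking. Suppose that all four vanish. Since $r=\mu\beta p$, the first
gives $r=p=0$, whence $e=Ax_+$. The second and third then give
$0=\ip{x_+}{d}=\tau\ip{x_+}{A^*e}=\tau\|e\|^2$. Thus $e=0$ and $d=0$, as
before.
\end{proof}

\end{document}
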